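# The step-size threshold for natural gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the step-sizes for which stochastic natural gradient descent converges on convex problems. Raskutti and Mukherjee identified natural gradient descent for a Hessian metric with mirror descent, whose iterates are controlled by a Bregman divergence. Other metrics have no such potential. In this paper, we replace the potential by a geometric inequality: a curve that never falls below its initial level on a convex function must fail to go steeply downhill on a fixed fraction of its length. For step-sizes $t^{-a}$, and without uniqueness of the minimizer or any Łojasiewicz condition, this implies that (1) for Lipschitz metrics the iterates converge almost surely whenever $1/2<a\le1$, as they do for mirror descent; (2) for bounded adaptive metrics and smooth risks the exact threshold is $a>2/3$; and (3) for $\beta$-Hölder metrics and $\nu$-Hölder gradients it is $a>(1+\nu)/(1+2\nu+\beta)$.

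## 1 Introduction

A basic requirement of an online estimator is that it converges. Let $f:\mathbb R^d\to\mathbb R$ be a convex risk that attains its minimum. At time $t$ we observe a subgradient $g_t\in\partial f(\theta_t)$ corrupted by centered noise $\xi_t$. The stochastic gradient update is:
$$\theta_{t+1}=\theta_t-\alpha_t(g_t+\xi_t).$$
Under standard moment bounds and the Robbins–Monro conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, the iterates converge almost surely to a minimizer [20]. The minimizer need not be unique, so this covers redundant and non-identifiable models. We ask what remains true in a non-Euclidean geometry.

### 1.1 Mirror descent and Bregman potentials

Mirror descent [17] with a strongly convex function $G$ and Bregman divergence $B_G$ takes the step:
$$\theta_{t+1}=\arg\min_\theta\Big\{\langle\theta,g_t+\xi_t\rangle+\frac1{\alpha_t}B_G(\theta,\theta_t)\Big\}.$$
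The Euclidean proof extends to this step, because $B_G(u,\theta_t)$ is almost a supermartingale for every minimizer $u$ (see e.g. [16]). Raskutti and Mukherjee [19] proved that this step is natural gradient descent in the dual co-ordinates $\mu=\nabla G(\theta)$. They asked about the choice of step-size and about proximity functions other than Bregman divergences.

### 1.2 Natural gradient descent with a general metric

Given positive definite matrices $H_t$, the natural gradient step of Amari [1] is:
$$\theta_{t+1}=\theta_t-\alpha_tH_t^{-1}(g_t+\xi_t)+e_t. \tag{1}$$
Here $H_t$ may be a Riemannian metric $H(\theta_t)$, such as the Fisher information or a diagonal approximation to it. It may also be estimated from past data. We include a summable error $e_t$ in order to cover geodesic steps and changes of co-ordinates.

The Bregman argument needs, for each $u$, a potential with gradient $H(\theta)(\theta-u)$. Such potentials exist only when $H$ is a Hessian, which most metrics are not [2, 13].

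Earlier work on (1) either proves less than convergence of the iterates or assumes more than convexity. Bonnabel [7] proves that the risk converges and the gradient tends to zero. Limit theorems for adaptive preconditioners concern a unique minimizer [3, 14]. Variable metric Fejér arguments need the metrics to be monotone up to summable errors [9]. Arguments for stochastic gradient descent on analytic risks use a Łojasiewicz inequality [11, 22], and in that setting $a>2/3$ appears as a sufficient condition [11]. Smooth convex functions can violate this inequality [5], and several classical methods fail to converge on them [6].

### 1.3 Our contribution

We prove that (1) converges on every convex risk once the step-sizes pass a critical summability exponent, and that the exponent cannot be improved. Table 1 gives examples.

| Uniformly positive definite, bounded metric | Lipschitz gradient | Lipschitz risk |
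|---|---|---|
| Lipschitz function of $\theta$ | $a>1/2$ | $a>1/2$ |
| $\beta$-Hölder function of $\theta$ | $a>2/(3+\beta)$ | $a>1/(1+\beta)$ |
| Arbitrary function of the past | $a>2/3$ | never |

*Table 1: Exact conditions on $a\in(0,1]$ for $\alpha_t=t^{-a}$ to guarantee convergence.*

The proof rests on a length inequality for curves. Its closest predecessors are the bound of Manselli and Pucci [15] for steepest descent curves and its extensions to self-contracted curves [10, 21]. We borrow from [15] the idea of tracking the support function of the future of the curve. Those results need a monotonicity that noise destroys. Oblique subgradient equations with noise are studied in [12], but on a finite horizon and with constants that depend on the function. Our inequality allows arbitrary uphill motion, and its constant depends on neither the function nor the horizon.

## 2 Convergence through downhill curves

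In this section we prove the length inequality and then the main result. We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

### 2.1 Running maxima of affine functions

The first lemma concerns a running maximum that increases very little at each fixed point. It shows that the total increase is still small if the point may change at every step.

**Lemma 1.** *For every $\gamma>0$ there is $\vartheta=\vartheta(d,\gamma)>0$ with the following property. Let $F_0,\dots,F_N$ be affine functions on $\mathbb R^d$ with $\sum_k|\nabla F_k-\nabla F_{k-1}|\le R$, and let $0\le Z\le\vartheta R$. Put $h_{N+1}=\max_kF_k-Z$ and $h_k=\max(h_{k+1},F_k)$. Then*
$$\sum_{k=0}^N\ \max_{[-1,1]^d}(F_k-h_{k+1})_+\le\gamma R.$$

*Proof.* Write $i_k=(F_k-h_{k+1})_+=h_k-h_{k+1}$. A *$j$-box* is a subset of $[-1,1]^d$ obtained by fixing $d-j$ co-ordinates. Let $E_j$ be the supremum of $\sum_k\max_Ai_k$ over $j$-boxes $A$. By telescoping, $E_0\le Z$.

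Divide a $j$-box $A$ into $m^j$ equal cubes, of diameter at most $\eta=2\sqrt d/m$. The union $A'$ of their relative boundaries consists of at most $d(m+1)$ boxes of dimension $j-1$. For a convex function $\phi$, define
$$\operatorname{gap}(\phi)=\min_{A'}\phi-\min_A\phi\ \ge0.$$
We claim that for every affine function $a$,
$$\operatorname{gap}(\phi+a)\le\operatorname{gap}(\phi)+\eta|\nabla a|. \tag{2}$$
The functions $s\mapsto\min_A(\phi+sa)$ and $s\mapsto\min_{A'}(\phi+sa)$ are Lipschitz. Wherever either is differentiable, its derivative is the value of $a$ at any corresponding minimizer. Take a minimizer over $A$ and a cube containing it. The segment from this point to a minimizer over $A'$ meets the boundary of that cube, and by convexity the meeting point also minimizes over $A'$. Hence the two derivatives differ by at most $\eta|\nabla a|$. Integrating over $s\in[0,1]$ gives (2).

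Now set $\phi_k=h_{k+1}-F_k$. Since $\min(\phi_k)_+=\min\phi_k+\max i_k$ on any compact set,
$$\max_Ai_k-\max_{A'}i_k=\operatorname{gap}(\phi_k)-\operatorname{gap}((\phi_k)_+).$$
Also $\phi_{k-1}=(\phi_k)_++F_k-F_{k-1}$. By (2), the sum of the right sides over $k$ is at most $\operatorname{gap}(\phi_N)+\eta R$. This is at most $2\eta R$, because $\phi_N$ is $R$-Lipschitz. Therefore
$$E_j\le d(m+1)E_{j-1}+4\sqrt d\,R/m.$$
If $E_{j-1}\le sR$ with $0<s\le1$, the choice $m=\lceil s^{-1/2}\rceil$ gives $E_j\le7d\sqrt s\,R$. Applying this $d$ times proves the lemma. ∎

### 2.2 Downhill curves

Let $f:\mathbb R^d\to\mathbb R$ be convex, let $x:[0,T]\to\mathbb R^d$ be Lipschitz, and fix $c\in(0,1)$. At almost every $t$, both $x$ and $f\circ x$ are differentiable. At such a time $(f\circ x)'(t)=\langle g,\dot x(t)\rangle$ for every $g\in\partial f(x(t))$, because $f(x(s))-\langle g,x(s)\rangle$ is minimal at $s=t$. Call such a time *$c$-downhill* if
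$$\langle g,\dot x(t)\rangle<-c\,|g|\,|\dot x(t)|$$
for some $g\in\partial f(x(t))$, or equivalently for the subgradient of least norm.

Let $\ell(x)$ be the length of $x$. The *exceptional length* $\ell_c(x)$ is the length travelled at times that are not $c$-downhill.

**Theorem 1.** *There is $\varepsilon=\varepsilon(d,c)\in(0,1)$ such that, for every convex $f$, every Lipschitz curve $x$ and every point $u$ with $f(u)\le\min_tf(x(t))$,*
$$\varepsilon\,\ell(x)\le|x(0)-u|+\ell_c(x).$$

The proof finds an interval on which the normals to the level sets have stabilized, and applies Lemma 1 there.

*Proof.* Replace $u$ by a minimizer of $f$ on the segment $[u,x(0)]$, and prepend the segment from $u$ to $x(0)$. It then suffices to prove $\ell_c(x)\ge\varepsilon\ell(x)$ when $\lambda=f\circ x$ is minimal at time $0$.

Parametrize by arc length, and let $B$ be the set of times that are not $c$-downhill. For $t\notin B$, let $n(t)$ be the normalized subgradient of least norm. Then $\lambda'(t)<0$, $\langle n(t),\dot x(t)\rangle<-c$, and
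$$\lambda(s)\le\lambda(t)\ \Longrightarrow\ \langle n(t),x(s)-x(t)\rangle\le0. \tag{3}$$

The *density* of an interval $I$ is $|B\cap I|/|I|$. Call $[a,b]$ an *ascent* if $\lambda\ge\lambda(a)$ on it, and an *excursion* if in addition $\lambda(b)=\lambda(a)$.

Up to a null set, every ascent $[a,b]$ is a union of non-overlapping excursions and a subset of $B$. This is Riesz's rising sun decomposition. The components of $\{s:\lambda(s)>\min_{[s,b]}\lambda\}$ are interiors of excursions, and they contain every downhill time in $[a,b)$.

Choose $\delta\in(0,1/2)$ with $6\delta\le\vartheta(d,c/4)$. Let $\mathcal N$ be a $\delta$-net of the unit ball with $K$ points, and put $\varepsilon=\delta^{2K+1}$. Suppose, for a contradiction, that the whole time interval has density less than $\varepsilon$.

*Step 1: Stabilizing the normals.* For an interval $I$, let
$$U(I)=\{w\in\mathcal N:\ \langle n(t),w\rangle\le2\delta\text{ for all }t\in I\setminus B\}.$$
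This set can only grow when $I$ shrinks. Start with the whole interval $I_0$. If $I_k$ contains an ascent of density at most $\varepsilon\delta^{-2k-2}$ with a strictly larger set $U$, call it $I_{k+1}$.

The process stops at some $k\le K$. Put $D=\varepsilon\delta^{-2k}\le\delta$, and translate time so that $I_k=I=[0,R]$. Then $I$ is an ascent of density at most $D$. Every ascent $J\subset I$ of density at most $D/\delta^2$ satisfies $U(J)=U(I)$.

*Step 2: Ascents make little progress along any normal.* Let $[a,b]\subset I$ be an excursion of density at most $D/\delta$. Its initial part $J=[a,a+\delta(b-a)]$ is an ascent of density at most $D/\delta^2$. For $t\in J\setminus B$ we have $\lambda(b)\le\lambda(t)$, so (3) gives $\langle n(t),x(b)-x(a)\rangle\le\delta(b-a)$.

A net point within $\delta$ of $(x(b)-x(a))/(b-a)$ therefore belongs to $U(J)=U(I)$. It follows that
$$\langle n(t),x(b)-x(a)\rangle\le3\delta(b-a)\qquad\text{for all }t\in I\setminus B.$$
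For an excursion of density greater than $D/\delta$, the left side is at most $b-a\le(\delta/D)|B\cap[a,b]|$.

Define
$$\pi(s)=4\delta s+\frac\delta D|B\cap[0,s]|,\qquad F_s(n)=\langle n,x(s)\rangle-\pi(s),$$
and note that $\pi(R)\le5\delta R$. Sum the two bounds over the rising sun decomposition, using $\delta/D\ge1$ on the remaining subset of $B$. For every ascent $[a,b]\subset I$ and every $t\in I\setminus B$, this gives
$$F_b(n(t))\le F_a(n(t))-\delta(b-a). \tag{4}$$

*Step 3: The contradiction.* Fix $t\in I\setminus B$. Given $s\in(t,R]$, let $a$ be the last time in $[t,s]$ with $\lambda(a)\le\lambda(t)$. Either $a=s$ or $[a,s]$ is an ascent. Applying (3) to $a$ and (4) to $[a,s]$ gives
$$F_s(n(t))\le F_t(n(t))-\delta(s-t).$$
For $s$ close to $t$ the same holds with $c$ in place of $\delta$, since $t$ is downhill.

Moreover, $[0,s]$ is an ascent for every $s\in(0,R]$. By (4) and then (3),
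$$F_s(n(t))\le F_0(n(t))\le F_t(n(t))+5\delta R\qquad(s\in I).$$
Put $Z=6\delta R$. For all sufficiently small $h$, depending on $t$, we have shown that
$$F_t(n(t))-ch\ \ge\ \max\Big\{\sup_{t+h\le s\le R}F_s(n(t)),\ \sup_{s\in I}F_s(n(t))-Z\Big\}. \tag{5}$$

Since $|I\setminus B|>R/2$, there is an $h$ for which (5) holds on a set of measure at least $R/2$. Averaging over the offset $t_0\in[0,h)$, we find a grid $t_k=t_0+kh$ in $I$ with at least $R/(2h)$ points in this set. For the functions $F_{t_k}$, the sum in Lemma 1 is then at least $cR/2$. The lemma bounds it by $cR/4$, which is a contradiction. ∎

### 2.3 Main result

Fix $\beta,\nu\in[0,1]$, $L>0$ and $\kappa\ge1$. The step-sizes are deterministic, positive and non-increasing, with $\sum\alpha_t=\infty$. In (1), the quantities $\theta_t,g_t,H_t$ and $\xi_{t-1}$ are measurable with respect to $\mathcal F_t$, for some filtration $(\mathcal F_t)$. We assume the following.

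* **(A1)** $f$ is convex and attains its minimum, and $|g-g'|\le L|\theta-\theta'|^\nu$ whenever $g\in\partial f(\theta)$ and $g'\in\partial f(\theta')$. For $\nu=0$ this means $|g-g'|\le L$.
* **(A2)** $I\preceq H_t\preceq\kappa I$. If $\beta>0$, then $H_t=H(\theta_t)$ with $\|H(\theta)-H(\theta')\|\le L|\theta-\theta'|^\beta$. If $\beta=0$, then $H_t$ may depend arbitrarily on the past.
* **(A3)** Almost surely, $\mathbb E[\xi_t\mid\mathcal F_t]=0$, $\ \sup_t\mathbb E[|\xi_t|^2\mid\mathcal F_t]<\infty$ and $\sum_t|e_t|<\infty$.

**Theorem 2.** *Let*
$$r_*=1+\frac{\beta+\nu}{1+\nu}.$$

*(a) If $\sum\alpha_t^r<\infty$ for some $r<r_*$, then under (A1)–(A3) the iterates $\theta_t$ converge almost surely to a minimizer of $f$. If $\beta=0$, the condition $\sum\alpha_t^{r_*}<\infty$ suffices.*

*(b) If $\sum\alpha_t^{r_*}=\infty$, then for every $\kappa>1$ there is a problem in $\mathbb R^2$ satisfying (A1)–(A3) for some $L$, with bounded i.i.d. noise and $e_t=0$, whose iterates almost surely do not converge.*

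For $\beta=0$ we apply Theorem 1 to a polygon through the iterates. For $\beta>0$ that polygon may have infinite length, and we apply Theorem 1 separately at every spatial scale.

We use three published facts. For a sequence or path $X$, let $\|X\|_{q,I}$ be its $q$-variation on $I$, that is, the supremum of $(\sum_k|X_{s_{k+1}}-X_{s_k}|^q)^{1/q}$ over increasing sequences in $I$. Linear interpolation increases it by a factor of at most $3$.

* **Pisier and Xu [18].** For $1\le p<2$, a martingale $X$ in $\mathbb R^d$ satisfies $\mathbb E\|X\|_p^p\le C_{p,d}\sum_j\mathbb E|X_{j+1}-X_j|^p$.
* **Young [23].** If $1/q+1/q'>1$, the partial sums of $\sum_j(X_j-X_0)(Y_{j+1}-Y_j)$ have $q$-variation at most $C\|X\|_{q'}\|Y\|_q$. The same holds for $\int(X-X_0)\,dY$ along Lipschitz paths.
* **Brézis [8].** For a constant positive definite $H_*$ and a finite convex $f$, the inclusion $-H_*\dot w\in\partial f(w)$ has a Lipschitz solution on $[0,\infty)$ from every starting point.

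*Proof of (a).* If $\beta=0$, put $p=1$ and $r=r_*$. If $\beta>0$, we may increase $r$ and so choose $p\in(1,1+\beta)$. In both cases we arrange that
$$r=1+\frac{p-1+\nu}{1+\nu}.$$
Let $u$ be a minimizer, $c=1/(3\kappa)$ and $\varepsilon=\varepsilon(d,c)$. Put $M_t=\sum_{k<t}(e_k-\alpha_kH_k^{-1}\xi_k)$, so that
$$\theta_{t+1}-\theta_t=-\alpha_tH_t^{-1}g_t+M_{t+1}-M_t.$$

*Step 1: Blocks.* As in the ODE method [4], we group the steps into blocks. Let $\zeta\in(0,1/(8\kappa)]$ be a constant, which Step 3 will restrict further, and put $\tau_*=\min(1,\zeta/(2L))$.

Write $a_j=\alpha_{t_j}^{1/(1+\nu)}$, and choose $t_0$ so that $a_0^2\le\tau_*$. Let $t_{j+1}$ be the first index for which
$$\tau_j:=\sum_{t_j\le t<t_{j+1}}\alpha_t\ \ge\ \tau_*a_j^{1-\nu}.$$
Then $\tau_j\le\tau_*a_j^{1-\nu}+a_j^{1+\nu}$. The inequalities $a^{1-\nu}o^\nu\le a+o$ and $a^{1+\nu}o^\nu\le a+a^2o$ give
$$L\tau_j\,o^\nu\le\zeta o+2La_j\qquad\text{for all }o\ge0. \tag{6}$$

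Set $z_j=\theta_{t_j}$, $\Delta_j=z_{j+1}-z_j$ and $y_j=M_{t_j}$. Let $o_j$ and $m_j$ be the diameters of $\{\theta_t\}$ and $\{M_t\}$ over $t_j\le t\le t_{j+1}$, and put $b_j=m_j+2La_j$. We claim that almost surely $M_t$ converges and
$$S:=\|y\|_p^p+\sum_jb_j^p<\infty. \tag{7}$$

Since the step-sizes are non-increasing, the sum of $\alpha_t^r$ over block $j$ is at least $\alpha_{t_{j+1}}^{r-1}\tau_j\ge\tau_*a_{j+1}^p$. Hence $\sum a_j^p<\infty$. The sum of $\alpha_t^2$ over block $j$ is at most $a_j^{1+\nu}\tau_j\le2a_j^2$.

Stop the noise when its conditional variance first exceeds an integer $k$. The stopped martingale part of $M$ converges, and by Doob's inequality its diameter over block $j$ has $p$-th moment $O(a_j^p)$. By the inequality of Pisier and Xu, its values at the times $t_j$ have finite $p$-variation. The errors $e_t$ have finite total variation. Almost surely no stopping occurs for some $k$, which proves the claim.

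The rest of the proof is deterministic.

*Step 2: Each block is short or downhill.* We show that, with $C$ depending only on $\kappa$,
$$o_j+\sum_{t_j\le t<t_{j+1}}\alpha_t|g_t|\le C(|\Delta_j|+b_j), \tag{8}$$
$$|\Delta_j|>12\kappa b_j\ \Longrightarrow\ \text{the segment from $z_j$ to $z_{j+1}$ has no exceptional length.} \tag{9}$$

Let $g$ be a subgradient at any point of this segment. That point is within $o_j$ of every iterate in the block. Put
$$\gamma=\tau_j|g|,\qquad\omega=L\tau_jo_j^\nu+m_j,\qquad P=\tau_j^{-1}\sum\alpha_tH_t^{-1},$$
where sums run over the block. Then $\kappa^{-1}I\preceq P\preceq I$, and (A1) gives
$$|\Delta_j+\tau_jPg|\le\omega,\qquad o_j\le\sum\alpha_t|g_t|+m_j\le\gamma+\omega.$$
By (6), $\omega\le\zeta(\gamma+\omega)+b_j$, so $\omega\le\gamma/(4\kappa)+2b_j$. Consequently
$$\frac{3\gamma}{4\kappa}-2b_j\le|\Delta_j|\le\frac{5\gamma}4+2b_j.$$
The left inequality proves (8). If $|\Delta_j|>12\kappa b_j$, the right inequality gives $\gamma>8\kappa b_j$. Then $\omega<\gamma/(2\kappa)$ and $|\Delta_j|\le3\gamma/2$, so
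$$\langle g,\Delta_j\rangle<-|g|\gamma/(2\kappa)\le-c|g||\Delta_j|.$$
This proves (9).

If $\beta=0$, Theorem 1 applied to the polygon through $z_0,z_1,\dots$ now yields
$$\varepsilon\sum_j|\Delta_j|\le|z_0-u|+12\kappa S.$$
So $z_j$ converges. Steps 3 and 4 prove convergence of $z_j$ for $\beta>0$.

*Step 3: Freezing the metric.* Fix $q\in(p,1+\beta)$. Put
$$C_1=(2/\varepsilon)^q+2^p\sum_{k\ge0}2^{-k(q-p)},$$
and choose $A\ge1$ with $16C_1A^{-q}\le\varepsilon^2$. For an index interval $I=[i,i']$, write $S(I)=\|y\|_{p,I}^p+\sum_{i\le j<i'}b_j^p$.

We claim that $\zeta,\eta,\rho_0\in(0,1)$ can be chosen with the following property. If $\rho\le\rho_0$ and
$$\|z\|_{q,I}\le A\rho,\qquad S(I)\le(\eta\rho)^p, \tag{10}$$
then $z_i$ can be joined to $z_{i'}$ by a curve of exceptional length at most $\varepsilon\rho/4$.

In this step, $C$ denotes constants that do not depend on $\zeta,\eta,\rho$ or $I$. Put $H_*=H(z_i)$, and let $\Gamma_j=\sum\alpha_tg_t$, summed over block $j$. The numbers $s_j=|\Delta_j|+b_j$, for $i\le j<i'$, have $\ell^q$-norm at most $(A+1)\rho$.

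Define a sequence $E$ by $E_i=0$ and $E_{j+1}-E_j=H_*\Delta_j+\Gamma_j$. Since $y_{j+1}-y_j-\Delta_j=\sum\alpha_tH_t^{-1}g_t$, we have
$$E_{j+1}-E_j=H_*(y_{j+1}-y_j)+(H(z_j)-H_*)(y_{j+1}-y_j-\Delta_j)+R_j,$$
where $|R_j|\le Lo_j^\beta\sum\alpha_t|g_t|\le Cs_j^{1+\beta}$ by (8). Young's inequality applies to the middle term with $q'=q/\beta$, because $q<1+\beta$. For the same reason $\sum s_j^{1+\beta}\le C\rho^{1+\beta}$. Hence
$$\|E\|_{q,I}\le C(\eta+\rho^\beta)\rho.$$

Interpolate $z$ and $E$ linearly on an interval $[0,T]$, giving block $j$ duration $\tau_j$. Let $w$ solve $-H_*\dot w\in\partial f(w)$ with $w(0)=z_i$. Then $f\circ w$ is non-increasing and $w$ has no exceptional length.

Put $V=z-w$ and $v=\max_{[0,T]}|V|$. Theorem 1 with the point $w(T)$ gives $\ell(w)\le(A\rho+v)/\varepsilon$. Hence $\|V\|_q\le C(\rho+v)$.

Write $g_w=-H_*\dot w$. On block $j$,
$$\tfrac12\tfrac{d}{ds}\langle V,H_*V\rangle=\langle V,\dot E\rangle+\langle z-w,\ g_w-\Gamma_j/\tau_j\rangle.$$
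For each $t$ in the block, convexity and (A1) give
$$\langle z-w,g_w-g_t\rangle\le f(z)-f(\theta_t)-\langle g_t,z-\theta_t\rangle\le Lo_j^{1+\nu}.$$
The same bound holds with the average $\Gamma_j/\tau_j$ in place of $g_t$. By (6), (8) and (10), and since $p,q<2$,
$$\sum_jL\tau_jo_j^{1+\nu}\le\sum_j(\zeta o_j+b_j)o_j\le C(\zeta+\eta)\rho^2.$$
Integrate, and apply Young's inequality with $q'=q$ to $\int\langle V,dE\rangle$. This gives
$$v^2\le C(\zeta+\eta)\rho^2+C(\rho+v)(\eta+\rho^\beta)\rho.$$
Thus $v\le\varepsilon\rho/4$ when $\zeta,\eta,\rho_0$ are small enough. The curve $w$, followed by the segment from $w(T)$ to $z_{i'}$, proves the claim.

*Step 4: Counting moves at each scale.* Fix $J$. Let $N(\rho)$ be the largest number of non-overlapping intervals $[i,i']\subset[0,J]$ with $|z_{i'}-z_i|\ge\rho$. Define
$$W=\sup_{0<\rho\le\rho_0}\rho^pN(\rho).$$
This is finite because $N(\rho)\le J$. We bound it independently of $J$.

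Fix $\rho\le\rho_0$. Starting at index $0$, cut the sequence into *stretches*, each ending at the first point at distance at least $\rho/2$ from its start. Discard an incomplete last stretch. Every interval counted by $N(\rho)$ contains the end of a stretch in $(i,i']$, so there are at least $N(\rho)$ stretches. We join the endpoints of each stretch by a curve, according to three cases.

(i) *The last step has $|\Delta_j|\ge\rho/\varepsilon$.* Use the segment from the start to $z_j$, followed by the segment to $z_{j+1}$. The first segment has length at most $\rho/2\le\varepsilon|\Delta_j|/2$. By (9), the second either has no exceptional length or has length $|\Delta_j|\le|\Delta_j|^p\rho^{1-p}\le(12\kappa b_j)^p\rho^{1-p}$.

(ii) *The last step is shorter and (10) holds.* Use the curve from Step 3. Its length is at least $\rho/2$, so at most a fraction $\varepsilon/2$ of it is exceptional.

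(iii) *The last step is shorter and (10) fails.* The stretch has diameter at most $2\rho/\varepsilon$. Use a straight segment.

To count the stretches of type (iii), choose in each a partition that attains the $q$-variation of $z$. The resulting increments lie on non-overlapping intervals and have size at most $2\rho/\varepsilon$. At most $W\rho^{-p}$ of them have size at least $\rho$. At most $W(2^{-k-1}\rho)^{-p}$ have size in $[2^{-k-1}\rho,2^{-k}\rho)$. Hence $\sum\|z\|_{q,I}^q\le C_1W\rho^{q-p}$ over these stretches. Since also $\sum S(I)\le S$, their number is at most
$$(C_1A^{-q}W+\eta^{-p}S)\rho^{-p}.$$

The concatenated curve has length $\ell\ge\rho N(\rho)/2$. Theorem 1 gives
$$\varepsilon\ell\le|z_0-u|+\frac\varepsilon2\ell+\Big[(12\kappa)^pS+\frac2\varepsilon\big(C_1A^{-q}W+\eta^{-p}S\big)\Big]\rho^{1-p}.$$
Rearrange, multiply by $\rho^{p-1}\le1$, and take the supremum over $\rho$. By the choice of $A$,
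$$W\le C'(|z_0-u|+S)+W/2,$$
where $C'$ does not depend on $J$. So for every $\rho\le\rho_0$, the number of non-overlapping moves of size $\rho$ in the infinite sequence is bounded. Therefore $z_j$ is Cauchy.

*Step 5: The limit is a minimizer.* By (7) and (8), $o_j\to0$, so $\theta_t$ converges to some $\theta_\infty$. Since $M_t$ converges, so does $\sum\alpha_tH_t^{-1}g_t$. Suppose that $f(\theta_\infty)>f(u)$.

If $\beta>0$, put $n=H(\theta_\infty)(\theta_\infty-u)$. Then
$$\langle n,H_t^{-1}g_t\rangle=\langle\theta_t-u,g_t\rangle+o(1)\ge f(\theta_\infty)-f(u)+o(1).$$
If $\beta=0$, then $\nu>0$, since otherwise the conditions on the step-sizes are contradictory. In this case $g_t\to n:=\nabla f(\theta_\infty)\ne0$, and $\langle n,H_t^{-1}g_t\rangle\ge|n|^2/\kappa+o(1)$.

Both cases contradict $\sum\alpha_t=\infty$. ∎

*Proof of (b).* If $\sum\alpha_t^2=\infty$, take $f=0$, $H=I$ and independent random signs as noise in one co-ordinate. From now on assume $\sum\alpha_t^2<\infty$.

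Write $\theta=(u,v)$, and choose $\chi\in(0,1)$ with $(1+\chi)/(1-\chi)\le\kappa$. Define
$$f(\theta)=\frac{|u|^{1+\nu}}{1+\nu},\qquad H(\theta)^{-1}=\frac1{1+\chi}\begin{pmatrix}1&\chi h(u)\\ \chi h(u)&1\end{pmatrix},\qquad h(u)=\operatorname{sign}(u)\min(|u|,1)^\beta.$$
Let $\varphi(u)=\operatorname{sign}(u)|u|^\nu$, with $h(0)=\varphi(0)=0$. Let $\xi_t=(\sigma_t,0)$, where the $\sigma_t$ are independent and uniform on $\{-2,2\}$. Assumptions (A1)–(A3) hold. With $\alpha_t'=\alpha_t/(1+\chi)$, the update is:
$$u_{t+1}=u_t-\alpha_t'(\varphi(u_t)+\sigma_t),\qquad v_{t+1}=v_t-\chi\alpha_t'h(u_t)(\varphi(u_t)+\sigma_t).$$
Since $h\varphi\ge0$, the metric converts fluctuations of $u_t$ into a one-sided drift of $v_t$.

Put $a_t=\alpha_t^{1/(1+\nu)}$ and $\psi_t(u)=(u^2+a_t^2)^{(1+\beta)/2}$. This function is convex, and $|\psi_t'|\le2|h|$ on $[-1,1]$. The three martingale series
$$\sum\alpha_t\sigma_t,\qquad\sum\alpha_th(u_t)\sigma_t,\qquad\sum\alpha_t\psi_t'(u_t)\mathbf 1_{\{|u_t|\le1\}}\sigma_t$$
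converge almost surely. Suppose that $\theta_t$ converges at a sample point where they do. The first update then forces $u_t\to0$, and the second gives
$$\sum\alpha_th(u_t)\varphi(u_t)<\infty. \tag{11}$$

For large $t$ we have $|u_t|\le1$ and $a_t\le1$. Hence $\alpha_t/2\le|u_{t+1}-u_t|\le3a_t$ and $0\le\psi_t-\psi_{t+1}\le2(a_t-a_{t+1})$. Consider
$$Q_t=\psi_t(u_{t+1})-\psi_t(u_t)-\psi_t'(u_t)(u_{t+1}-u_t)\ \ge0.$$
The first two terms telescope up to a summable error. The series formed by the last term converges, by (11) and the third martingale. Thus $\sum Q_t<\infty$.

On $[-4a_t,4a_t]$ we have $\psi_t''\ge c_0a_t^{\beta-1}$ for an absolute constant $c_0>0$. So if $|u_t|\le a_t$, then
$$Q_t\ge c_0a_t^{\beta-1}\alpha_t^2/8=c_0\alpha_t^{r_*}/8.$$
If instead $|u_t|>a_t$, then $\alpha_th(u_t)\varphi(u_t)\ge\alpha_ta_t^{\beta+\nu}=\alpha_t^{r_*}$. Together these give $\sum\alpha_t^{r_*}<\infty$, which is a contradiction. ∎

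## 3 Consequences

In this section we apply the two theorems to the other online methods considered in [19].

### 3.1 Online estimation on Riemannian manifolds

Fisher metrics are usually smooth, but they often degenerate near the boundary of the parameter set. We therefore give a local statement.

Let $\Theta\subset\mathbb R^d$ be open and convex, and let $H$ be a locally Lipschitz Riemannian metric on $\Theta$. Let $\mathcal R$ be a measurable retraction with $\mathcal R_\theta(v)=\theta+v+O(|v|^2)$ as $v\to0$, locally uniformly in $\theta$. Consider the update:
$$\theta_{t+1}=\mathcal R_{\theta_t}\big(-\alpha_tH(\theta_t)^{-1}(g_t+\xi_t)\big). \tag{12}$$

**Corollary 1.** *Let $f:\Theta\to\mathbb R$ be any convex function. Suppose the noise is conditionally centered, with conditional variance bounded by a locally bounded function of $\theta_t$. Let $\alpha_t$ be non-increasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^r<\infty$ for some $r<2$. Then, almost surely on the event that the iterates (12) stay in a compact subset of $\Theta$, they converge to a minimizer of $f$.*

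*Proof.* It suffices to treat one compact convex set $K$ from a countable exhaustion of $\Theta$. Take a compact convex neighborhood $K'\subset\Theta$ of $K$. Replace $f$ by $\min_{y\in K'}\{f(y)+\Lambda|\theta-y|\}$, where $\Lambda$ is a Lipschitz constant of $f$ on $K'$. This function is convex and Lipschitz, attains its minimum, and equals $f$ on $K'$.

Replace $H$ by its composition with the projection onto $K$. Rescale $H$ and $\alpha_t$ by the same constant so that $H\succeq I$. If the iterates leave $K$, continue from then on with (1) for the modified problem, without noise or errors.

If they never leave $K$, then almost surely $\sum\alpha_t^2|g_t+\xi_t|^2<\infty$, so the retraction errors are summable. Theorem 2(a) therefore applies with $\beta=1$ and $\nu=0$. A limit in $K$ is a local minimizer of $f$, and hence a global one. ∎

The corollary covers the geodesic step of Bonnabel [7] for a smooth metric. It also covers natural gradient steps taken in any other $C^2$ co-ordinate system $\mu=\Phi(\theta)$, which have the form (12) by Taylor's theorem. So the risk only has to be convex in *some* co-ordinates, and the algorithm need not know them. By [19], mirror descent is the special case $\Phi=\nabla G$, $H=\nabla^2G$. Corollary 1 needs no relation between the co-ordinates and the metric.

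### 3.2 Connection to other proximity functions

Theorem 1 does not require the geometry to be Riemannian. Let $\|\cdot\|$ be any norm, for example an $\ell_p$-norm. Consider mirror descent with the squared norm as proximity function and with gradient errors $\delta_t$:
$$\theta_{t+1}\in\arg\min_\theta\Big\{\langle\theta,\nabla f(\theta_t)+\delta_t\rangle+\frac1{2\alpha_t}\|\theta-\theta_t\|^2\Big\}.$$

**Corollary 2.** *Let $f$ satisfy (A1) with $\nu=1$, and let $u$ be a minimizer. There is a constant $C$, depending only on the norm, such that if $\alpha_t\le1/(CL)$ for all $t$, then*
$$\sum_t|\theta_{t+1}-\theta_t|\le C\Big(|\theta_0-u|+\sum_t\alpha_t|\delta_t|\Big).$$
*If the right side is finite and $\sum\alpha_t=\infty$, the iterates converge to a minimizer.*

*Proof.* Write $\hat g=\nabla f(\theta_t)+\delta_t$ and $\Delta=\theta_{t+1}-\theta_t$. Optimality gives $\|\Delta\|=\alpha_t\|\hat g\|_*$ and $\langle\hat g,\Delta\rangle=-\|\hat g\|_*\|\Delta\|$. By equivalence of norms, there is $k\in(0,1]$ with
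$$\langle\hat g,\Delta\rangle\le-k|\hat g||\Delta|,\qquad k\alpha_t|\hat g|\le|\Delta|\le\alpha_t|\hat g|/k.$$
Let $\alpha_t\le k^2/(4L)$. If $|\delta_t|<k|\hat g|/4$, every gradient on the segment from $\theta_t$ to $\theta_{t+1}$ is within $k|\hat g|/2$ of $\hat g$, so the segment is $(k/4)$-downhill. Otherwise $|\Delta|\le4\alpha_t|\delta_t|/k^2$. Theorem 1 gives the bound. When it is finite, $\sum\alpha_t|\nabla f(\theta_t)|<\infty$, which identifies the limit. ∎

## 4 Discussion

We have shown that the convergence of stochastic mirror descent extends to natural gradient descent with metrics that are not Hessians. For power-law step-sizes, a Lipschitz metric loses nothing. A rougher or adaptive metric can turn noise into drift along the set of minimizers, and Theorem 2 gives the exact decay of the step-sizes that prevents this in the worst case.

Several questions remain. For $\beta=0$ the criterion is necessary and sufficient for all non-increasing step-sizes. For $\beta>0$ it is exact for power laws, but we do not know whether $\sum\alpha_t^{r_*}<\infty$ alone suffices. The constant $\varepsilon(d,c)$ from our proof is extremely small in high dimension, so useful finite-sample bounds would need further structure. Some restriction near the boundary is also unavoidable, since mirror descent itself can fail to converge there [6]. Finally, it would be useful to know whether the identifiable part of the limit can be estimated with Fisher efficiency, as it is for exponential families in [19].

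## References

1. S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10, 1998.
2. S. Amari and J. Armstrong. Curvature of Hessian manifolds. *Differential Geom. Appl.* 33, 2014.
3. S. An and X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.
4. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
5. J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
6. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
7. S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control* 58, 2013.
8. H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
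9. P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.* 78, 2013.
10. A. Daniilidis, R. Deville, E. Durand-Cartagena and L. Rifford. Self-contracted curves in Riemannian manifolds. *J. Math. Anal. Appl.* 457, 2018.
11. S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385, 2021.
12. A. M. Gassous, A. Răşcanu and E. Rotenstein. Stochastic variational inequalities with oblique subgradients. *Stochastic Process. Appl.* 122, 2012.
13. S. Gunasekar, B. Woodworth and N. Srebro. Mirrorless mirror descent: a natural derivation of mirror descent. *AISTATS*, 2021.
14. R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. *Trans. Mach. Learn. Res.*, 2023.
15. P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
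16. A. Nedić and S. Lee. On stochastic subgradient mirror-descent algorithm with weighted averaging. *SIAM J. Optim.* 24, 2014.
17. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
18. G. Pisier and Q. Xu. The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields* 77, 1988.
19. G. Raskutti and S. Mukherjee. The information geometry of mirror descent. *IEEE Trans. Inform. Theory* 61, 2015.
20. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
21. E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. *J. London Math. Soc.* 96, 2017.
22. V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.* 125, 2015.
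23. L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.
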